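\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Leak}{\mathit{Leak}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\hP}{\widehat{P}}

\begin{document}

\title[Identifiability degrees in tree models]{Identifiability degrees of parameters in bidirected-tree models with one input and one output}
\author{Claude}
\date{Autonomous unpublished manuscript}

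\begin{abstract}
Input-output data may determine a parameter of a linear compartmental model uniquely, up to finitely many values, or not at all. Clemens \emph{et al.}\ decided which case occurs for most parameters of mammillary (star) models with one input, one output, and no leaks, and conjectured the answer for the rest. We decide it, for generic parameter values, for every parameter of every bidirected-tree model with one input, one output, and any set of leaks. In particular, we prove their conjecture. We also give a closed formula for the number of complex values of each parameter that are consistent with generic data. The three-way classification is unchanged if the parameters are required to be positive. Our proofs combine partial fractions with degenerations in which some rates tend to zero.
\end{abstract}

\maketitle

\section{Introduction}

A linear compartmental model describes how a substance, such as a drug or a tracer, moves among several pools. The transfer rates usually cannot be measured directly, and must be inferred from the response of the system to an input. \emph{Structural identifiability} asks what this response determines when it is known exactly.

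We study models that have one input and one output, and whose graph is a bidirected tree. Bortner \emph{et al.}\ showed that the parameters of such a model are all generically determined up to finitely many values exactly when there is at most one leak and the input and output are equal or adjacent~\cite[Theorem~5.2]{BGMSS}. Clemens, Martinez, Shiu, Thompson, and Warren~\cite{CMSTW} then posed two questions about individual parameters, which we paraphrase.
\begin{enumerate}[label=({\bf Q\arabic*})]
\item When such a model is identifiable, which parameters are determined uniquely?
\item When it is not, which parameters are responsible?
\end{enumerate}
Their main theorem treats the five families of \emph{mammillary} models (the tree is a star) without leaks. It answers ({\bf Q1}) for the four identifiable families. For the fifth family, they conjectured an answer to ({\bf Q2}).

Our main result, Theorem~\ref{thm:main}, answers both questions for every tree, every position of the input and the output, and every set of leaks. It also computes the \emph{identifiability degree} of each parameter, that is, the number of its complex values that fit generic data. Table~\ref{tab:star} shows the result for the models of~\cite{CMSTW}; the last row proves their conjecture. For identifiable models we also count the parameter vectors that fit generic data. This answers, for trees with one input and one output, the question of Meshkat and Shiu on predicting the identifiability degree of a model~\cite[Question~5.3]{survey}.

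\begin{table}[ht]
\centering
\begin{tabular}{c|ccccc}
(input, output) & $k_{12}$ & $k_{21}$ & $k_{1j}$ & $k_{j1}$ & others\\ \hline
$(1,1)$ & $n-1$ & $n-1$ & $n-1$ & $n-1$ & \\
$(1,2)$ & $n-1$ & $1$ & $n-2$ & $(n-1)(n-2)$ & \\
$(2,1)$ & $1$ & $1$ & $n-2$ & $n-2$ & \\
$(2,2)$ & $1$ & $1$ & $n-2$ & $n-2$ & \\
$(2,3)$ & $\infty$ & $\infty$ & $n-3$ & $\infty$ & $\infty$
\end{tabular}
\medskip
\caption{Identifiability degrees in mammillary models with $n\geq3$ compartments, center $1$, and no leaks. Here $k_{uv}$ is the rate from $v$ to $u$, and $j$ is any peripheral compartment other than the input and output.}
\label{tab:star}
\end{table}

Several cases were known before. Cobelli, Lepschy, and Romanin Jacur counted solutions for stars with input and output at the center, and for paths with input and output at one end~\cite{CLR}. Chau studied stars with leaks in all compartments~\cite{Chau}, and Ahmed \emph{et al.}\ tabulated paths with three compartments~\cite{Ahmed}. The identifiability degree of a model was named in~\cite{GMS}, and that of a parameter was studied by Huneke and Keen~\cite{HK}. Two of our cases of degree one are known for general strongly connected graphs: an edge from the input to the output~\cite{CMSTW}, and a sole leak located at the output~\cite{HK}. For such graphs, Garcia Puente \emph{et al.}\ recently showed that the leak parameters are identifiable whenever all edge parameters are~\cite{GGMS}.

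Our starting point is the recursive use of partial fractions, which we take from Duarte's construction of tree-patterned matrices from spectral data~\cite{Duarte} and from the Foster form of electrical network synthesis. We also use a Jacobian argument for adding a leak, as in~\cite{GHMS}, and rescaling of compartments, as in~\cite{MS}. Most of the new work lies in two degenerations. One shows that different solutions give different values of a parameter (Section~\ref{sec:d1}). The other reduces unidentifiability in a tree to unidentifiability in a path (Section~\ref{sec:d2}).

Section~\ref{sec:background} fixes definitions and notation. Section~\ref{sec:results} states and proves the main theorem, and Section~\ref{sec:discussion} describes what remains open.

\section{Background}\label{sec:background}

We recall compartmental models (Section~\ref{sec:models}), their input-output equations (Section~\ref{sec:io}), and identifiability of parameters (Section~\ref{sec:ident}).

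\subsection{Linear compartmental models}\label{sec:models}

A \textbf{linear compartmental model} $\M=(G,\In,\Out,\Leak)$ is a directed graph $G$ on $\{1,\dots,n\}$ with three sets of vertices. An edge $v\to u$ carries a parameter $k_{uv}$, and a vertex $v\in\Leak$ carries a parameter $\ell_v=k_{0v}$. We put $\ell_v=0$ for $v\notin\Leak$. The \textbf{compartmental matrix} $A$ has off-diagonal entries $k_{uv}$ (zero for non-edges), and its column $v$ sums to $-\ell_v$.

Throughout, $G$ is a \textbf{bidirected tree} with $n\geq2$ vertices, that is, a tree with each edge present in both directions. Also, $\In=\{v_0\}$ and $\Out=\{v_d\}$, where $d\geq0$ is the distance from input to output. The dynamics are $\mathsf x'=A\mathsf x+\mathsf u\,\mathbf e_{v_0}$, with input $\mathsf u$ and output $\mathsf y=\mathsf x_{v_d}$.

\begin{notation}
The \textbf{spine} is the path $v_0,v_1,\dots,v_d$. We write $\alpha_i$ for the rate of $v_{i-1}\to v_i$ and $\beta_i$ for the rate of $v_i\to v_{i-1}$, and we set $\pi=\alpha_1\cdots\alpha_d$.

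Deleting the edges of the spine leaves trees rooted at $v_0,\dots,v_d$. For any vertex $u$, let $T_u$ be the subtree formed by $u$ and its descendants, and let $h_u$ be its number of vertices. A vertex $u$ off the spine has a parent $p(u)$. We write $a_u$ for the rate of $u\to p(u)$ and $b_u$ for the rate of $p(u)\to u$. The \textbf{parameters of $T_u$} are its edge rates and leaks. Together with $a_u$ and $b_u$, they form the \textbf{branch at $u$}. In subscripts we abbreviate $v_i$ to $i$, and we put $n_i=|T_i|$.
\end{notation}

\subsection{Input-output equations}\label{sec:io}

Let $P(s)=\det(sI-A)$, and let $Q(s)$ be the principal minor of $sI-A$ on the vertices off the spine. By~\cite[Theorem~2]{MSE}, $P(\partial)\mathsf y=C(\partial)\mathsf u$, where $\partial$ is the time derivative and $C$ is the $(v_0,v_d)$ cofactor of $sI-A$. Every term of this cofactor uses the unique path from $v_0$ to $v_d$, so the \textbf{input-output equation} is
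\[
P(\partial)\,\mathsf y~=~\pi\,Q(\partial)\,\mathsf u .
\]
As in~\cite{CMSTW}, identifiability is defined through the coefficients of this equation; see~\cite{OPT} for the justification. Where $\pi\ne0$, they carry the same information as $(P,Q,\pi)$. We therefore call the nonconstant functions among $\pi$ and the coefficients of $P$ and $Q$ the \textbf{data} of $\M$. A \textbf{fiber} is the set of all parameter vectors with given data.

If there is no leak, then $P(0)=0$. Let $\tau_l$ be the product of the rates of the $n-1$ edges directed toward a vertex $l$. The matrix-tree theorem gives
\begin{equation}\label{eq:tau}
P(0)=\ell_l\,\tau_l\quad\text{if }\Leak=\{l\},
\qquad\qquad
\tau_{v_d}=\pi\,Q(0)\quad\text{if }\Leak\subseteq\{v_d\}.
\end{equation}

\subsection{Identifiability of parameters}\label{sec:ident}

\begin{definition}[\cite{CMSTW}]\label{def:ident}
A parameter is \textbf{generically globally identifiable} if it takes a single value on the real fiber through almost every real parameter vector. It is \textbf{generically locally identifiable} if it takes finitely many values on almost every such fiber, and \textbf{unidentifiable} otherwise. It is \textbf{SLING} if it is generically locally, but not generically globally, identifiable.
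\end{definition}

\begin{definition}
Let $K$ be the field generated over $\CC$ by the data. The \textbf{identifiability degree} of a rational function $\theta$ of the parameters is $\delta(\theta)=[K(\theta):K]\in\{1,2,\dots,\infty\}$.
\end{definition}

``Generic'' means outside a proper algebraic subset, and ``algebraic over $Q$'' means algebraic over the field generated by the coefficients of $Q$. We freely use the Jacobian criterion: rational functions are algebraically independent if and only if their differentials are linearly independent at some point. In particular, $\delta(\theta)<\infty$ if and only if, at a generic point, every tangent vector that annihilates the data annihilates $\theta$. A dot denotes the derivative along a tangent vector.

Call a parameter vector \textbf{regular} if the differentials of the data are independent there. If the data are algebraically independent, then all points of a generic fiber are regular, by Sard's theorem. A \textbf{witness} for $\theta$ is a pair of positive regular vectors with the same data and different values of $\theta$.

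\begin{lemma}\label{lem:degree}
Let $\theta$ be a parameter. If $\delta(\theta)<\infty$, then $\theta$ takes exactly $\delta(\theta)$ values on the complex fiber through a generic point. Moreover, $\theta$ is
\begin{enumerate}
\item generically globally identifiable if $\delta(\theta)=1$;
\item SLING if $\delta(\theta)<\infty$ and $\theta$ has a witness;
\item unidentifiable if $\delta(\theta)=\infty$.
\end{enumerate}
These three statements also hold with ``positive'' in place of ``real'' in Definition~\ref{def:ident}.
\end{lemma}

\begin{proof}
The image of the map $(\text{data},\theta)$ contains a dense open subset of a variety with function field $K(\theta)$. If $\delta(\theta)<\infty$, then the projection of this variety to the data is generically $\delta(\theta)$-to-one. This proves the first assertion and (1). The data map is open near both points of a witness. So every vector near the first point shares its data with a vector near the second, which proves (2). In case (3), the constant rank theorem gives a real curve through each generic real point, inside its fiber, along which $\dot\theta\neq0$.
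\end{proof}

\section{Results}\label{sec:results}

Three kinds of parameters are exceptions to the general pattern.

\begin{definition}\label{def:special}
The following parameters are \textbf{special}:
\begin{enumerate}[label=(S\arabic*)]
\item the rate $\alpha_1$, if $d=1$;
\item the leak parameter $\ell_{v_d}$, if $\Leak=\{v_d\}$;
\item each rate $a_u$, where $u\notin\Leak$ is a leaf off the spine whose parent is on the spine.
\end{enumerate}
We call the rates in (S3) \textbf{pendant}. An edge \textbf{separates leaks} if there is a leak on each side of it. The model is \textbf{rigid} if $d=0$, or if $d=1$ and the edge of the spine does not separate leaks.
\end{definition}

The remaining finite degrees are products of two numbers. For a vertex $u$, let
\[
N(u)~=~\prod_c\binom{h_{p(c)}-1}{h_c},
\]
where $c$ runs over the vertices off the spine on the path from the spine to $u$, including $u$. So $N(u)=1$ on the spine. Put $N(\theta)=N(u)$ for $\theta\in\{a_u,b_u,\ell_u\}$, and $N(\theta)=1$ for a rate on the spine. Next, put $\Delta=1$ if $d=0$. If $d=1$, put
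\[
\Delta~=~\binom{n-2}{n_1-1}\binom{e+n_1}{n_1},
\qquad\text{where}\quad
e=\begin{cases}n_0&\text{if $T_0$ contains a leak,}\\ n_0-1&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Main result]\label{thm:main}
Let $\M$ be a bidirected-tree model with one input, one output, and any set of leaks. Let $\theta$ be a parameter of $\M$.
\begin{enumerate}
\item If $\theta$ is of type (S1) or (S2), then $\delta(\theta)=1$. If $\theta$ is pendant, then $\delta(\theta)=n-d-1$.
\item If $\theta$ is not special and $\M$ is not rigid, then $\delta(\theta)=\infty$.
\item Suppose that $\theta$ is not special and $\M$ is rigid. If $\theta$ labels an edge that separates leaks, or is one of two or more leak parameters, then $\delta(\theta)=\infty$. Otherwise,
\[
\delta(\theta)~=~\Delta\,N(\theta).
\]
\item The parameter $\theta$ is generically globally identifiable if $\delta(\theta)=1$, SLING if $1<\delta(\theta)<\infty$, and unidentifiable if $\delta(\theta)=\infty$. The same holds when all parameters are restricted to be positive.
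\item If $d\leq1$ and $|\Leak|\leq1$, then a generic complex fiber has exactly
\[
\Delta\cdot\frac{n_0!\cdots n_d!}{\prod_{u}h_u}
\]
points, where $u$ runs over all vertices.
\end{enumerate}
\end{theorem}

\begin{example}
Consider the path $1\leftrightarrows2\leftrightarrows3\leftrightarrows4$ with input $2$ and output $3$. The rate $k_{32}$ always has degree $1$. Without leaks, the pendant rates $k_{21},k_{34}$ have degree $2$, and $k_{12},k_{23},k_{43}$ have degree $\Delta=6$. With a single leak at $1$, the rate $k_{34}$ still has degree $2$, while $k_{01},k_{21},k_{12},k_{23},k_{43}$ have degree $\Delta=12$. With leaks at $1$ and $4$, every parameter except $k_{32}$ is unidentifiable.
\end{example}

Two consequences are immediate. The first was conjectured, for $n\geq5$, in~\cite{CMSTW}.

\begin{corollary}
In the mammillary model with $n\geq3$ compartments, center $1$, input $2$, output $3$, and no leaks, the parameters $k_{12}$, $k_{13}$, and $k_{21},k_{31},\dots,k_{n1}$ are unidentifiable.
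\end{corollary}

\begin{proof}
Here $d=2$, and the only special parameters are $k_{14},\dots,k_{1n}$.
\end{proof}

\begin{corollary}
All parameters of a bidirected-tree model with one input and one output are generically globally identifiable if and only if $G$ is a path with the input at one end, $|\Leak|\leq1$, and either $d=0$, or $d=1$ and the input has no leak.
\end{corollary}

\begin{proof}
By parts (2)--(4) of the theorem, we need $d\leq1$, $|\Leak|\leq1$, and a count of $1$ in part (5). This count is $\Delta$ times the product over all $v$ of the multinomial coefficients $(h_v-1)!/\prod_{p(c)=v}h_c!$. These all equal $1$ exactly when no vertex has two children. For $d=1$, we have $\Delta=1$ exactly when $e=0$.
\end{proof}

We prove Theorem~\ref{thm:main} by treating $d=0$, $d=1$, and $d\geq2$ in turn. Section~\ref{sec:finish} handles the remaining cases and assembles the proof.

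\subsection{Preliminaries}

For a vertex $v$, let $\hP_v$ be the characteristic polynomial of $T_v$, viewed with its leaks as a model on its own. Let $Q_v$ be the principal minor of $sI-A$ on $T_v\smallsetminus\{v\}$, and put $g_v=\hP_v/Q_v$. For $c$ off the spine, the principal minor on $T_c$ is $P_c=\hP_c+a_cQ_c$. Thus $Q_v=\prod_{p(c)=v}P_c$ and $Q=Q_0\cdots Q_d$. Taking Schur complements gives
\begin{align}
g_v~&=~s+\ell_v+\sum_{p(c)=v}\Gamma_c,
\qquad\text{where}\quad
\Gamma_c=b_c-\frac{a_cb_c}{g_c+a_c}=\frac{b_c\hP_c}{P_c},\label{eq:recursion}\\
P/Q~&=~\det\bigl(\operatorname{diag}(g_0,\dots,g_d)-B\bigr).\label{eq:schur}
\end{align}
Here $B$ is the compartmental matrix of the \textbf{bare spine}: the spine alone, with the same input and output and no leaks.

\begin{lemma}\label{lem:eigen}
\leavevmode
\begin{enumerate}
\item The roots of $Q$ are algebraically independent, and a parameter is algebraic over $Q$ if and only if it is pendant.
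\item If $T_v$ has at least two vertices and at most one leak, then no parameter of $T_v$ is algebraic over $\hP_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Work at a point where all $b_u$ and $\ell_u$ vanish and the $a_u$ are distinct and nonzero. The roots $-\mu_u$ of $Q$ are simple there, with $\mu_u=a_u$. Expanding the determinant to first order gives
\[
\dd\mu_u~=~\dd a_u+\dd\ell_u+\sum_{p(c)=u}\frac{a_u}{a_u-a_c}\,\dd b_c+\frac{a_u}{a_u-a_{p(u)}}\,\dd b_u ,
\]
where the last term is omitted if $p(u)$ is on the spine. These differentials are independent. Suppose that $\dd\theta$ lies in their span. Comparing coefficients of the $\dd a_u$ shows that $\theta=a_u$ and $\dd\mu_u=\dd a_u$ for some $u$, so $\theta$ is pendant. Conversely, if $a_u$ is pendant, then $Q(-a_u)=0$.

(2) If $T_v$ has a leak at $l$, root it at $l$, regard $\ell_l$ as $a_l$, and use the same computation. Every vertex has a neighbor, so $\dd\mu_u\neq\dd a_u$ for all $u$. If there is no leak, choose the root so that the given parameter is some $b_u$. At the point above, the nonzero roots of $\hP_v$ have differentials $-\dd a_w$ plus combinations of the $\dd b_c$. These are independent, and their span does not contain $\dd b_u$.
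\end{proof}

\begin{lemma}\label{lem:irreducible}
Let $R$ be the characteristic polynomial of a bidirected-tree model, divided by $s$ if there is no leak. If $R$ is nonconstant, then it is irreducible over the field of rational functions of the parameters. The same holds for $P_c$, in which $a_c$ acts as an additional leak.
\end{lemma}

\begin{proof}
Suppose that $R=R'R''$, with both factors monic in $s$ and nonconstant. By Gauss's lemma they are polynomials in $s$ and the parameters, and they are homogeneous because $R$ is. Each involves a parameter, since $R(0)\ne0$.

Group the parameters by the vertex that they leave. As $R$ has degree one in each group, each group occurs in exactly one factor. So there are adjacent vertices $u,v$ whose groups occur in different factors. The second coefficient of $R$ is the sum of all parameters, so the second coefficient of each factor is the sum of the parameters in that factor. Hence $k_{uv}k_{vu}$ occurs in the third coefficient of $R$. But that coefficient is the sum of the principal $2\times2$ minors, in which $k_{uv}k_{vu}$ cancels.
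\end{proof}

\begin{remark}[Conjugate roots]\label{rem:conj}
We will use local coordinates indexed by the roots of such polynomials. By Lemma~\ref{lem:irreducible}, analytic continuation along loops in parameter space permutes the roots of each polynomial transitively, and it fixes every parameter. So if the partial derivative of a parameter with respect to the coordinate attached to one root vanishes identically, then the same is true for every root of that polynomial.
\end{remark}

\begin{lemma}[Adding leaks]\label{lem:leaks}
Let $\M'$ be obtained from $\M$ by removing some leaks, and assume that the data of $\M'$ are algebraically independent.
\begin{enumerate}
\item The data of $\M$ are algebraically independent.
\item A polynomial in the parameters of $\M'$ with $\delta=\infty$ in $\M'$ has $\delta=\infty$ in $\M$.
\item If $\M'$ has a leak, then each removed leak parameter has $\delta=\infty$ in $\M$.
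\item A parameter with a witness in $\M'$ has a witness in $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to add one leak $l$. We work on the hyperplane $\ell_l=0$.

If $\M'$ has a leak, then the Jacobian matrix of $\M$ there is that of $\M'$ with one more column. This gives (1)--(3). For (4), give $\ell_l$ a small positive value at both points of the witness, and restore the data by the implicit function theorem.

If $\M'$ has no leak, then $\M$ has the additional datum $P(0)=\ell_l\tau_l$, whose differential on the hyperplane is $\tau_l\,\dd\ell_l$. The Jacobian matrix is block triangular, which gives (1) and (2). Both points of a witness are regular for $\M$, so we can increase $P(0)$ slightly while fixing the other data. Then $\ell_l=P(0)/\tau_l>0$, which gives (4).
\end{proof}

\subsection{Identifiability when the input is the output}

When $d=0$, the data amount to $g_0=P/Q$. We show how to recover the parameters of any $T_v$ from $g_v$, assuming that $T_v$ has at most one leak. A \textbf{form} for $T_v$ is a rational function
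\begin{equation}\label{eq:form}
g~=~s+t+\sum_{\lambda\in\Lambda}\frac{r_\lambda\,s}{s-\lambda},
\end{equation}
where $\Lambda$ consists of $h_v-1$ distinct nonzero numbers, and $t=0$ if $T_v$ has no leak. For generic parameters, $g_v$ is a form. A form is \textbf{positive} if all $\lambda<0$, all $r_\lambda>0$, and, when there is a leak, $t>0$. Let $H(T_v)=h_v!/\prod_{u\in T_v}h_u$, the number in the hook-length formula for rooted trees~\cite[\S5.1.4]{Knuth}.

\begin{proposition}\label{prop:rooted}
Assume that $T_v$ has at most one leak, and let $g$ be a form for $T_v$.
\begin{enumerate}
\item If $g$ is generic, then $g_v=g$ has exactly $H(T_v)$ solutions.
\item On these solutions, a parameter $\theta$ of $T_v$ takes exactly $N(\theta)/N(v)$ values.
\item If $g$ is positive, then all solutions are positive. Every partition of $\Lambda$ into sets $\Lambda_c$ of size $h_c$, one for each child $c$ of $v$, arises from a solution in which $\Lambda_c$ is the set of roots of $P_c$.
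\end{enumerate}
\end{proposition}

\begin{proof}
We use induction on $h_v$; the case $h_v=1$ is clear. Let $g$ be generic or positive, and suppose that $g_v=g$. Since $Q_v$ has degree $|\Lambda|$, the root sets $\Lambda_c$ of the $P_c$ partition $\Lambda$. The function $\Gamma_c$ is bounded at infinity, and it vanishes at $0$ unless $T_c$ contains the leak. So~\eqref{eq:recursion} forces
\begin{equation}\label{eq:Gamma}
\Gamma_c~=~t_c+\sum_{\lambda\in\Lambda_c}\frac{r_\lambda s}{s-\lambda},
\end{equation}
where $t_c=t$ if $T_c$ contains the leak, and $t_c=0$ otherwise. If the leak is at $v$, then $\ell_v=t$. Expanding at infinity and solving for $g_c$, we get
\begin{equation}\label{eq:inverse}
b_c=t_c+\sum_{\lambda\in\Lambda_c}r_\lambda,\qquad
a_cb_c=-\sum_{\lambda\in\Lambda_c}\lambda r_\lambda,\qquad
g_c=\frac{a_cb_c}{b_c-\Gamma_c}-a_c .
\end{equation}

(1) For a generic function~\eqref{eq:Gamma}, these formulas make $g_c$ a quotient of monic polynomials of degrees $h_c$ and $h_c-1$, with $g_c(0)=a_ct_c/(b_c-t_c)$. Thus $(a_c,b_c,g_c)\mapsto\Gamma_c$ is birational. Each of the $(h_v-1)!/\prod_c h_c!$ partitions therefore yields generic forms $g_c$, and the count follows by induction.

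(2) If $\theta=\ell_v$, then $\theta=t$. Otherwise $\theta$ lies in the branch at some child $c$. There are $N(c)/N(v)$ choices of $\Lambda_c$, and each gives $N(\theta)/N(c)$ values, by~\eqref{eq:inverse} and induction. It remains to see that different choices give different values.

Near a generic form, each solution expresses $\theta$ as an algebraic function of $t_c$ and the pairs $(\lambda,r_\lambda)$ with $\lambda\in\Lambda_c$. It is not a function of $t_c$ alone, because $t_c=\Gamma_c(0)$ either vanishes or involves both $a_c$ and $b_c$. So it depends on one of the pairs, and hence on all of them by Remark~\ref{rem:conj}. The function therefore determines $\Lambda_c$. Distinct algebraic functions have distinct generic values.

(3) Take any partition. By~\eqref{eq:inverse}, $a_c$ and $b_c$ are positive. The function $b_c-\Gamma_c=\sum_{\lambda\in\Lambda_c}(-\lambda r_\lambda)/(s-\lambda)$ has one zero between any two consecutive poles, and its derivative there is negative. So $g_c$ has $h_c-1$ negative poles with negative residues. Also, $g_c(0)$ has the sign of $t_c$. Hence $g_c$ is a positive form, and induction applies.
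\end{proof}

It follows that $t$ and the pairs $(\lambda,r_\lambda)$ are local coordinates at a generic parameter vector of $T_v$. Likewise, $t_c$ and the pairs with $\lambda\in\Lambda_c$ are local coordinates for the branch at $c$. We omit $t$ or $t_c$ when it is identically zero.

\begin{lemma}\label{lem:residues}
Assume that $T_i$ has at most one leak, and let $c$ be a child of $v_i$. If $\theta$ is a non-pendant parameter in the branch at $c$, then $\partial\theta/\partial r_\lambda\not\equiv0$ for every $\lambda\in\Lambda_c$.
\end{lemma}

\begin{proof}
If not, then $\theta$ is algebraic over $P_c$ and $t_c$, by Remark~\ref{rem:conj}. Write $t_c=b_c\eta$, where $\eta=\hP_c(0)/P_c(0)$. If $\eta=0$, we contradict Lemma~\ref{lem:eigen}(1). Otherwise, $t_c$ is transcendental over the field $L$ generated by the parameters other than $b_c$. So an element of $L$ that is algebraic over $P_c$ and $t_c$ is algebraic over $P_c$. For $\theta\ne b_c$, this again contradicts Lemma~\ref{lem:eigen}(1).

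For $\theta=b_c$, it shows that $\eta=t_c/\theta$ is algebraic over $P_c$. Take a polynomial relation for $\eta$ whose constant term is a nonzero polynomial in the coefficients of $P_c$. Setting the leak to zero makes $\eta$ vanish, and hence makes this constant term vanish. This is impossible, because the roots of $P_c$ remain algebraically independent, by Lemma~\ref{lem:eigen}(1).
\end{proof}

\subsection{Identifiability when the input and output are adjacent}\label{sec:d1}

In this subsection $d=1$, and we write $\alpha=\alpha_1$ and $\beta=\beta_1$. Equation~\eqref{eq:schur} becomes
\begin{equation}\label{eq:d1}
P~=~(\hP_0+\alpha Q_0)(\hP_1+\beta Q_1)-\alpha\beta\,Q .
\end{equation}
When $\alpha=0$, solving this equation amounts to factoring $P$ and $Q$. This extends the choice among the roots of a polynomial of degree $n-1$ that is used in~\cite{CMSTW} for the star with input $1$ and output $2$.

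\begin{proposition}\label{prop:d1}
Let $d=1$ and $|\Leak|\leq1$. Then the data are algebraically independent, and a generic complex fiber has $\Delta H(T_0)H(T_1)$ points. Every non-special parameter $\theta$ has $\delta(\theta)=\Delta N(\theta)$, and has a witness if $\delta(\theta)>1$.
\end{proposition}

\begin{proof}
Let $t=g_1(0)$ and $R=\hP_1+\beta Q_1$. Let $U=\hP_0$ if $T_0$ contains the leak, and $U=\hP_0/s$ otherwise, so that $\deg U=e$. Then~\eqref{eq:d1} reads
\begin{equation}\label{eq:split}
P=\hP_0R+\alpha Q_0(R-\beta Q_1),\qquad\text{with}\quad\beta=R(0)/Q_1(0)-t .
\end{equation}
If $T_1$ has no leak, then $t=0$. If it has one, then $P(0)=\alpha tQ(0)$, and we use $t$ as a datum in place of $P(0)$. This does not change $K$.

A \emph{splitting} of given data is a tuple $(Q_0,Q_1,U,R)$ of monic polynomials, of degrees $n_0-1$, $n_1-1$, $e$, $n_1$, that satisfies $Q=Q_0Q_1$ and~\eqref{eq:split}. A splitting determines $\beta$, $g_0$, and $g_1$.

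\smallskip
\emph{Step 1: generic data have $\Delta$ splittings.}
The map from $(\alpha,t,Q_0,Q_1,U,R)$ to the data is a rational map between spaces of equal dimension, so generic data have finitely many splittings. There are $\binom{n-2}{n_1-1}$ factorizations of $Q$. For each of them, \eqref{eq:split} is a system of $e+n_1$ equations on $\CC^e\times\CC^{n_1}$, because the constant terms agree automatically when $T_0$ has no leak. Each equation has degree at most one in the coefficients of $U$, and at most one in those of $R$. By the multihomogeneous B\'ezout theorem~\cite{MoSo}, such a system has at most $\binom{e+n_1}{n_1}$ isolated solutions. Thus there are at most $\Delta$ splittings.

Now take data that are generic within the hyperplane $\alpha=0$. Equation~\eqref{eq:split} says that $UR$ equals the squarefree polynomial $P$ or $P/s$. There are exactly $\Delta$ splittings, and each gives generic forms $g_0,g_1$. Each is a nondegenerate solution, because the Jacobian determinant of multiplication of monic polynomials is their resultant, up to sign. So they extend analytically to all nearby data, and for generic nearby data they are all the splittings. By Proposition~\ref{prop:rooted}, each lifts to $H(T_0)H(T_1)$ parameter vectors, which depend analytically on the data and give $N(\theta)$ values of $\theta$. This proves the first two assertions.

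\smallskip
\emph{Step 2: different splittings give different values of $\theta$.}
By continuity, it suffices to prove this on $\alpha=0$. There, local coordinates for the data are $t$, the roots $x$ of $UR$, and the roots $y$ of $Q$. A splitting assigns each root to side $0$ (the roots of $U$ and $Q_0$) or to side $1$ (the roots of $R$ and $Q_1$). Say that $\theta$ is on side $i$ if it is a parameter of $T_i$, and put $\beta$ on side $1$. Then $\theta$ is a function of $t$ and the roots on its side. We claim that it depends on every one of these roots. The function then determines the splitting, which proves Step 2 and gives $\delta(\theta)=\Delta N(\theta)$.

Let $\theta$ be on side $i$. Put $f=g_0$ if $i=0$, and $f=g_1+\beta$ if $i=1$. Then
\[
f~=~s^j\prod_x(s-x)\Big/\prod_y(s-y),\qquad j\in\{0,1\},
\]
where, from now on, $x$ and $y$ run over side $i$. If $\theta=\beta=f(0)-t$, or if $\theta=\ell_{v_0}=f(0)$, the claim is clear. Otherwise, as $\theta$ is not special, it is a non-pendant parameter in the branch at a child $c$ of $v_i$.

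In the coordinates of that branch, put $m_\lambda=r_\lambda\,\partial\theta/\partial r_\lambda$ for $\lambda\in\Lambda_c$. These are nonzero by Lemma~\ref{lem:residues}. If $i=0$ and $T_c$ contains the leak, then $t_c=f(0)$, and we put $m_0=t_c\,\partial\theta/\partial t_c$. In all other cases $t_c$ does not depend on the roots, and we put $m_0=0$. The nonzero rational function
\[
\psi(s)~=~\frac{m_0}{s}+\sum_{\lambda\in\Lambda_c}\frac{m_\lambda}{s-\lambda}
\]
depends only on the branch at $c$. Since $\lambda r_\lambda$ is the residue of $f$ at $\lambda$, the chain rule gives, in the coordinates $(t,x,y)$,
\begin{equation}\label{eq:chain}
\frac{\partial\theta}{\partial x}=\psi(x),\qquad
\frac{\partial\theta}{\partial y}=-\psi(y)\ \ (y\notin\Lambda_c),\qquad
\frac{\partial\theta}{\partial\lambda}=\Phi_\lambda+\frac{m_\lambda f_\lambda}{\lambda r_\lambda}\ \ (\lambda\in\Lambda_c).
\end{equation}
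Here $\Phi_\lambda$ depends only on the branch at $c$, and $f_\lambda$ is the constant term of the Laurent expansion of $f$ at $\lambda$. For the last formula, write $f=q(s)/(s-\lambda)$, where $q$ does not involve the coordinate $\lambda$. Then $\lambda r_\lambda=q(\lambda)$ has derivative $q'(\lambda)=f_\lambda$.

We check that none of the derivatives~\eqref{eq:chain} vanishes identically.
\begin{itemize}
\item There are at least $h_c$ roots $x$, and at least $h_c+1$ if $m_0\neq0$. This exceeds the number of zeros of $\psi$. So $\psi(x)\neq0$ for some $x$, and hence for all $x$ by Remark~\ref{rem:conj}.
\item A root $y\notin\Lambda_c$ is a nonconstant function of the parameters in another branch. So $\psi(y)\not\equiv0$.
\item By~\eqref{eq:recursion}, $f_\lambda$ contains the summand $\Gamma_{c'}(\lambda)$ for each other child $c'$ of $v_i$, and it contains the summand $\beta$ if $i=1$. In either case, $\partial\theta/\partial\lambda$ is a nonconstant function of $b_{c'}$ or of $\beta$. In the remaining case, $i=0$ and every $y$ lies in $\Lambda_c$. If one $\partial\theta/\partial\lambda$ vanished, then all would, and $\theta$ would be algebraic over $\hP_0$. This contradicts Lemma~\ref{lem:eigen}(2).
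\end{itemize}

\smallskip
\emph{Step 3: witnesses.}
If $N(\theta)>1$, take generic positive $\alpha,\beta,g_0,g_1$, and apply Proposition~\ref{prop:rooted}(2),(3). Now suppose that $\Delta>1$, so that $e\geq1$. Take $\alpha=0$, positive forms $g_0,g_1$, and $\beta>0$. The functions $g_0$ and $g_1+\beta$ increase from $-\infty$ to $\infty$ on each interval cut out by their poles, and they are nonnegative at $0$. So $U$ and $R$ have simple negative roots.

Replacing $(g_1(s),\beta)$ by $(\kappa g_1(s/\kappa),\kappa\beta)$ for a suitable $\kappa>0$, we may assume that $U$ and $R$ share a root. Perturb the roots and $t$ slightly, so that the data become generic within $\alpha=0$. Exchanging the two nearly equal roots gives a second splitting close to the first. Positivity is an open condition, so both splittings have positive $\beta,g_0,g_1$. This persists for nearby generic real data with $\alpha>0$. Their lifts are positive by Proposition~\ref{prop:rooted}(3), and they give a witness by Step 2.
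\end{proof}

\begin{proposition}\label{prop:d1-flex}
If $d=1$ and the edge of the spine separates leaks, then $\delta(\theta)=\infty$ for every non-special parameter $\theta$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:d1} and Lemma~\ref{lem:leaks}, we may assume that $T_0$ and $T_1$ have one leak each. In this reduction we keep the leak at $u$, if there is one, when $\theta$ is $a_u$ or $\ell_u$; then $\theta$ remains a non-special parameter.

Put $R_0=\hP_0+\alpha Q_0$ and $R_1=\hP_1+\beta Q_1$. By Proposition~\ref{prop:rooted}, $\alpha$, $\beta$, and the non-leading coefficients of $R_0,R_1,Q_0,Q_1$ are local coordinates at a generic point. In particular, $R_0R_1Q$ is squarefree there. Define a tangent vector by
\[
\dot\alpha=0,\qquad\dot\beta=1,\qquad\dot Q_0=\dot Q_1=0,\qquad\dot R_0R_1+R_0\dot R_1=\alpha Q .
\]
The last equation has a unique solution with $\deg\dot R_i<n_i$. By~\eqref{eq:d1}, this vector annihilates the data, so $\delta(\beta)=\infty$. Evaluating at roots gives
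\[
\dot g_0(x)=\frac{\alpha}{g_1(x)+\beta}\quad\text{if }R_0(x)=0,
\qquad\qquad
\dot g_1(x)=\frac{-g_0(x)}{g_0(x)+\alpha}\quad\text{if }R_1(x)=0 .
\]

Let $\theta$ be a non-pendant parameter of $T_i$. With $Q_i$ fixed, $\dot\theta$ is a nonzero linear function of the variation of $\hP_i$, by Lemma~\ref{lem:eigen}(1). Lagrange interpolation therefore gives $\dot\theta=\sum_{R_i(x)=0}\nu_x\,\dot g_i(x)$, where the $\nu_x$ are not all zero. For $i=0$, the numbers $x$ and $\nu_x$ do not depend on $\beta$, and the numbers $g_1(x)$ are generically distinct. So $\dot\theta$ is a nonzero rational function of $\beta$. For $i=1$, the same argument applies with $\alpha$ in place of $\beta$, since the $g_0(x)$ are generically distinct and nonzero.
\end{proof}

\subsection{Identifiability at distance two or more}\label{sec:d2}

We begin with the bare spine. For $0\leq i\leq d$, let $\tau_i^\circ=\alpha_1\cdots\alpha_i\,\beta_{i+1}\cdots\beta_d$.

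\begin{lemma}\label{lem:path}
For $d\geq1$, the data of the bare spine are algebraically independent. For $d\geq2$, none of the $\alpha_i$, the $\beta_i$, or $\tau^\circ_0,\dots,\tau^\circ_{d-1}$ is algebraic over them.
\end{lemma}

\begin{proof}
For $d=1$, the data are $\alpha_1+\beta_1$ and $\alpha_1$. Let $d\geq2$, and let $\gamma_j$ be the coefficient of $s^{d+1-j}$ in $\det(sI-B)$. By~\cite[Theorem~3.1]{BGMSS}, $\gamma_j$ is the sum of the products of rates over all sets of $j$ edges that contain no cycle and at most one edge out of each vertex. These are the sets of $j$ pairwise non-consecutive terms of the sequence $\alpha_1,\beta_1,\alpha_2,\beta_2,\dots,\alpha_d,\beta_d$. In particular, $\gamma_d-\pi=\tau^\circ_0+\dots+\tau^\circ_{d-1}$.

Take the leading monomials of $\gamma_1,\dots,\gamma_{d-1},\gamma_d-\pi,\pi$ in a lexicographic order that begins as in the first column below. They generate the same group as the monomials in the second column.
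\[
\begin{array}{l|l|l}
\text{order}&\text{generators}&\text{independent of them}\\ \hline
\beta_1>\dots>\beta_d&\beta_1,\dots,\beta_d,\ \pi&\text{each }\alpha_i;\ \tau^\circ_1,\dots,\tau^\circ_{d-1}\\
\alpha_1>\dots>\alpha_{d-1}&\alpha_1,\dots,\alpha_d,\ \beta_d&\beta_1,\dots,\beta_{d-1};\ \tau^\circ_0\\
\beta_1>\dots>\beta_{d-2}>\alpha_d>\beta_{d-1}&\beta_1,\dots,\beta_{d-2},\ \alpha_d,\ \beta_{d-1}\beta_d,\ \pi&\beta_d
\end{array}
\]
In each row, the $d+1$ generators and any one monomial from the third column have linearly independent exponent vectors. Polynomials whose leading monomials have independent exponent vectors are algebraically independent.
\end{proof}

Now let $\M$ have no leaks, and let $d\geq1$. We use the local coordinates $(z,\lambda,r)$, where $z$ lists the rates on the spine, and the pairs $(\lambda,r_\lambda)$ come from writing $g_0,\dots,g_d$ as in~\eqref{eq:form}. Let $D_i(s)$ be the principal minor of the matrix in~\eqref{eq:schur} that omits $v_i$. It does not involve $g_i$, and it is the coefficient of $g_i$ in $P/Q$. Hence
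\begin{equation}\label{eq:rho}
\frac{P}{sQ}~=~F(s)+\sum_\lambda\frac{\rho_\lambda}{s-\lambda},
\qquad\text{where }\rho_\lambda=r_\lambda D_i(\lambda)\text{ if $\lambda$ is a pole of $g_i$},
\end{equation}
and $F$ is a monic polynomial of degree $d$. Locally, the data are equivalent to $(\pi,\lambda,F,\rho)$, and these are polynomial in $z$ and $r$.

At $r=0$, we have $sF=\det(sI-B)$, and $D_i$ becomes the corresponding minor $D_i^\circ$ of $sI-B$, with $D_i^\circ(0)=\tau_i^\circ$. Also, $\dd\rho_\lambda=D_i^\circ(\lambda)\,\dd r_\lambda$ there. By Lemma~\ref{lem:path}, we conclude:
\begin{equation}\label{eq:submersion}
\begin{gathered}
(z,\lambda,r)\mapsto(\pi,\lambda,F,\rho)\ \text{ is a submersion at }r=0,\\
\text{provided that $z$ is generic and all }D_i^\circ(\lambda)\neq0.
\end{gathered}
\end{equation}
Together with Proposition~\ref{prop:rooted} (for $d=0$) and Lemma~\ref{lem:leaks}(1), this shows that \emph{the data are algebraically independent for every $d$ and every set of leaks}.

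\begin{lemma}\label{lem:monomial}
Assume that $d\geq2$ and that there are no leaks. Let $\theta_1$ be a Laurent monomial in the rates on the spine, and let $\theta_2$ be a Laurent monomial in the parameters of one tree $T_i$. If $\delta(\theta_1\theta_2)<\infty$, then $\theta_1$ is algebraic over the data of the bare spine, and $\theta_2$ is algebraic over $Q$.
\end{lemma}

\begin{proof}
Fix a generic point $(z,\lambda,r)$ and a tangent vector $\dot z$ that annihilates the data of the bare spine. Put $\varphi_j=\dot D_j^\circ/D_j^\circ$ for $0\leq j\leq d$. For each pole $\lambda$ of $g_i$, put $m_\lambda=r_\lambda\,\partial\log\theta_2/\partial r_\lambda$.

Multiply $b_c$ by $\varepsilon$ for every child $c$ of a vertex on the spine. By~\eqref{eq:recursion}, this moves our point to $(z,\lambda,\varepsilon r)$. It multiplies $\theta_2$ by a power of $\varepsilon$, so it leaves the $m_\lambda$ unchanged. At the new point, consider tangent vectors that fix every $\lambda$, and let $w_\lambda$ be the derivative of $\log r_\lambda$. By~\eqref{eq:rho}, such a vector annihilates the data if
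\[
\dot\pi=0,\qquad\dot F=0,\qquad w_\lambda D_j(\lambda)+\dot D_j(\lambda)=0\quad\text{for each $j$ and each pole $\lambda$ of $g_j$}.
\]
These equations are linear in $w$ and the variation of $z$, with coefficients that are polynomial in $\varepsilon$. At $\varepsilon=0$ they have full row rank, by Lemma~\ref{lem:path}, and they are solved by our $\dot z$ and $w_\lambda=-\varphi_j(\lambda)$. This solution therefore extends continuously to small $\varepsilon$. For small $\varepsilon\ne0$ the point is generic, so the solution annihilates $\theta_1\theta_2$. Letting $\varepsilon\to0$ gives $\dot\theta_1/\theta_1=\sum_\lambda m_\lambda\varphi_i(\lambda)$.

For all but finitely many $\sigma$, we may repeat this with $(z/\sigma,\dot z/\sigma)$ in place of $(z,\dot z)$. By homogeneity, we obtain the following identity of rational functions of $\sigma$:
\[
\dot\theta_1/\theta_1~=~\sum_\lambda m_\lambda\,\varphi_i(\sigma\lambda).
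\]
Since $D_i^\circ$ is monic, $\varphi_i$ vanishes at infinity. So $\dot\theta_1=0$. As $\dot z$ was arbitrary, the first assertion follows.

Some coefficient of $D_i^\circ$ is not algebraic over the data of the bare spine. Indeed, by Lemma~\ref{lem:path}, we can take $\tau_i^\circ$ if $i<d$, and the coefficient $\gamma_1-\beta_d$ of $s^{d-1}$ if $i=d$. So we can choose $\dot z$ with $\varphi_i\neq0$. Then $\varphi_i$ has a pole, and its poles are among the roots $\xi$ of $D_i^\circ$, which are nonzero. At a generic point, the ratios $\xi/\lambda$ for different $\lambda$ are distinct. Thus the functions $\varphi_i(\sigma\lambda)$ have disjoint, nonempty sets of poles, and every $m_\lambda$ vanishes. Hence $\theta_2$ is locally a function of the $\lambda$ alone.
\end{proof}

\begin{proposition}\label{prop:d2}
If $d\geq2$, then $\delta(\theta)=\infty$ for every non-special parameter $\theta$.
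\end{proposition}

\begin{proof}
First remove all leaks. By Lemmas~\ref{lem:monomial}, \ref{lem:path}, and~\ref{lem:eigen}(1), every non-pendant rate has $\delta=\infty$. Next, for a vertex $l\neq v_d$ in $T_i$, we have
\[
\frac{\tau_l}{\tau_{v_d}}~=~\frac{\tau_i^\circ}{\pi}\cdot\prod_u\frac{b_u}{a_u},
\]
where $u$ runs over the vertices other than $v_i$ on the path from $v_i$ to $l$. If $l=v_i$, then $i<d$, and the first factor is not algebraic over the data of the bare spine. If $l\neq v_i$, then the second factor involves $b_c$ for a child $c$ of $v_i$, and this rate does not occur in $Q$. Since $\tau_{v_d}\in K$ by~\eqref{eq:tau}, Lemma~\ref{lem:monomial} gives $\delta(\tau_l)=\infty$ in both cases.

These degrees remain infinite when the leaks are restored, by Lemma~\ref{lem:leaks}(2). If $\Leak=\{l\}$ with $l\neq v_d$, then $\ell_l=P(0)/\tau_l$ has $\delta=\infty$. If $|\Leak|\geq2$, then every leak parameter has $\delta=\infty$, by Lemma~\ref{lem:leaks}(3). The only remaining non-special parameters are the $a_u$ for which $u\in\Leak$ is a leaf with its parent on the spine. For these, $-(a_u+\ell_u)$ is a root of $Q$ and $\delta(\ell_u)=\infty$, so $\delta(a_u)=\infty$.
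\end{proof}

\subsection{Several leaks and special parameters}\label{sec:finish}

\begin{proposition}\label{prop:many}
Let $\M$ be rigid with $|\Leak|\geq2$. Fix $l\in\Leak$, and let $\M'$ be the model that keeps only this leak. Then every leak parameter of $\M$, and every rate on an edge that separates leaks, has $\delta=\infty$. Every other rate has the same degree in $\M$ as in $\M'$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:leaks}(3) handles the leak parameters. Define a vector $\omega$ of rational functions by $\omega_l=1$ and $(\omega^TA)_u=0$ for $u\neq l$. For positive parameters, $\omega_u>0$ is the probability that a particle starting at $u$ visits $l$ before it leaks. Consider an edge $\{u,v\}$, with $v$ nearer to $l$. The particle must pass through $v$, so $\omega_u\leq\omega_v$, with equality exactly when there is no leak on the side of $u$. Thus $\omega_u=\omega_v$ identically if and only if the edge does not separate leaks.

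Put $\chi_u=1-\varepsilon+\varepsilon\omega_u$ and $A'=\operatorname{diag}(\chi)\,A\operatorname{diag}(\chi)^{-1}$. For $u\neq l$, column $u$ of $A'$ sums to $-(1-\varepsilon)\ell_u/\chi_u$. So $A'$ is again a compartmental matrix for $\M$, with edge rates $k_{uv}\chi_u/\chi_v$. It has the same $P$ and $Q$, and it has the same $\pi$ because $\M$ is rigid. The rates on edges that separate leaks vary with $\varepsilon$, so they have $\delta=\infty$.

Setting $\varepsilon=1$ gives a rational map to the parameter space of $\M'$ that preserves the data and every other rate $\theta$. So a polynomial relation between $\theta$ and the data that holds in $\M'$ also holds in $\M$. The converse follows by setting the other leaks to zero. As the data of both models are algebraically independent, the two degrees agree.
\end{proof}

\begin{proposition}\label{prop:special}
Parameters of type (S1) or (S2) have degree $1$. A pendant parameter has degree $n-d-1$, and has a witness if $n-d-1>1$.
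\end{proposition}

\begin{proof}
Type (S1) equals $\pi$, and type (S2) equals $P(0)/(\pi Q(0))$, by~\eqref{eq:tau}. If $a_u$ is pendant, then $-a_u$ is a root of $Q$. This polynomial has degree $n-d-1$, and it is irreducible over $K$ because the data are algebraically independent.

To find a witness, we may assume that there are no leaks, by Lemma~\ref{lem:leaks}(4). For $d=0$, use Proposition~\ref{prop:rooted}. For $d\geq1$, choose a generic positive $z$. Then choose $n-d-1$ distinct negative numbers $\lambda$ so close to $0$ that $D_i^\circ(\lambda)>0$ for all $i$ and $\lambda$. Statement~\eqref{eq:submersion} applies to every way of distributing these numbers as poles of $g_0,\dots,g_d$, and the value of the map at $r=0$ does not depend on the distribution. So nearby generic real data with all $\rho_\lambda>0$ are attained for every distribution, with $z$ positive and $r_\lambda=\rho_\lambda/D_i(\lambda)>0$. By Proposition~\ref{prop:rooted}(3), every root of $Q$ then equals $-a_u$ at some positive point of this fiber.
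\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (1) is Proposition~\ref{prop:special}, and part (2) combines Propositions~\ref{prop:d1-flex} and~\ref{prop:d2}. For $|\Leak|\leq1$, parts (3) and (5) follow from Proposition~\ref{prop:rooted} when $d=0$, and from Proposition~\ref{prop:d1} when $d=1$. The same propositions supply witnesses whenever the degree exceeds $1$; for $d=0$, take a generic positive form.

For a rigid model with $|\Leak|\geq2$, apply Proposition~\ref{prop:many}. The numbers $\Delta$ and $N(\theta)$ are the same in $\M$ and $\M'$, and a rate on an edge that does not separate leaks is special in both models or in neither. This proves (3), and witnesses carry over by Lemma~\ref{lem:leaks}(4). Every parameter with $1<\delta<\infty$ now has a witness, so Lemma~\ref{lem:degree} gives (4).
\end{proof}

\section{Discussion}\label{sec:discussion}

For bidirected trees with one input and one output, Theorem~\ref{thm:main} reads the generic identifiability of each parameter from the sizes of subtrees and the positions of the leaks. It also shows that symmetry of the model, which accounts for most SLING parameters in~\cite{CMSTW}, is not needed for non-uniqueness. Branches with a common parent can exchange poles even when they have different shapes.

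Two questions remain. First, our degrees count complex values. When $d=0$ and there is at most one leak, all solutions are positive on an open set of data, by Proposition~\ref{prop:rooted}(3). When $d=1$, we showed that a parameter of finite degree greater than one can take two positive values, but we have not determined the largest possible number in general. Second, we have not treated several inputs or outputs. There the data are in general algebraically dependent, so Lemma~\ref{lem:leaks} does not apply as stated.

\end{document}
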